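\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tO}{\widetilde O}
\newcommand{\hR}{\widehat R}

\begin{document}

\title{The left tail of the free energy of even $p$-spin glasses\\
with stable one-step replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the Laplace transform of the partition function of the Ising $p$-spin glass, with Gaussian couplings, no field and even $p\ge4$, when the one-step replica solution is strictly stable. The exponent is found with relative error $o(1)$, from typical fluctuations of $\ln Z$ down to every lower deviation of size $o(N)$. The power law that Campellone, Parisi and Virasoro obtained by summing over blocks of replicas is correct precisely as long as the exponent is $o(N^{p-2})$. Beyond this point it is modified by one Gaussian mode, the overall strength of the couplings. The left tail of $\ln Z$ is therefore doubly exponential up to a distance $(p-2)(1/m-1)\ln N$ from the mean, where $m$ is the block size, and Gaussian afterwards, with an explicit crossover. We verify the stability hypothesis just below the critical temperature for every even $p\ge4$, and at any fixed temperature in the frozen phase of the random energy model for large even $p$.
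\end{abstract}

\section{Introduction}

When replica symmetry is broken at one step, a mean field spin glass is expected to behave like Derrida's random energy model (REM) \cite{De}. Its states should have independent free energies, with an exponential density whose slope is the block size $m$ of the replica solution.

Campellone, Parisi and Virasoro \cite{CPV} turned this picture into a prediction at finite volume. They considered
\begin{equation}\label{phi}
\phi=-\ln\E\,e^{-tZ}
\end{equation}
and conjectured that it can be computed by expanding in $t$ and summing, in each integer moment of $Z$, over the saddle points made of disjoint blocks. In the variable $x=\ln t+\E\ln Z$, and for $x=o(\sqrt N)$, their result is $\phi\simeq c_me^{mx}$ with an explicit constant. Bounded $x$ describes typical samples. At large $x$ the formula says much more: a great number of states can be removed at a cost proportional to their number, so that the left tail of $\ln Z$ is doubly exponential. This is natural in the REM, which has $2^N$ independent energies. It cannot hold indefinitely in a model with only $\binom Np$ couplings.

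In this note we find how far the formula holds and what replaces it. For the Ising model with even $p\ge4$ and no field, under strict stability of the one-step solution, we prove that
\[
\phi=(1+o(1))\,\min_y\Big[\frac{y^2}{2\Delta}+c_me^{m(x-y)}\Big]
\]
whenever $x$ is bounded below and is $o(N)$. Here $\Delta$ is explicit and of order $N^{2-p}$. The variable $y$ is a common shift of all the states, caused by a change in the mean square of the couplings. It can be read as a sample-to-sample fluctuation of the critical temperature.

Let us recall the closest earlier work. Finite size corrections in the REM are studied in \cite{De,DM}. Talagrand \cite{Ta00} constructed the states of the Ising model at large $p$. The phase diagram predicted by Gardner \cite{Ga} is the subject of \cite{Zh}. At high temperature $\ln Z$ has Gaussian fluctuations with variance of order $N^{2-p}$ \cite{BKL,BS}; our result shows that this mode survives in the glassy phase, where it governs the far tail. For spherical models, fluctuations of order one were obtained at zero and at very low temperature in \cite{SZ,Su}, and extensive lower deviations of the ground state have speed at least $N^2$ in zero field \cite{HS}. Upper deviations for Ising spins are treated in \cite{Ta07,CGKLM}. The general inequality of \cite{PV} bounds the left tail by a Gaussian on the scale of the standard deviation. None of these results gives the shape of the tail.

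The proof does not sum the series in $t$. We study the couplings under the weight $e^{-tZ}$, which preserves both log-concavity and gauge symmetry, and we count the states whose weight is smaller than $1/t$ by a large power of $N$. There are so many of them that their number is essentially a function of the mean square of the couplings. This closes an equation for $d\phi/dx$.

\section{A short account of the one-step solution}

Fix an even $p\ge4$ and $\beta>0$. Let $D=\binom Np$ and let $J=(J_A)$ be independent standard Gaussians indexed by the $p$-subsets of $\{1,\dots,N\}$. For $\sigma\in\{-1,1\}^N$ put $\sigma_A=\prod_{i\in A}\sigma_i$ and
\[
\chi_\sigma=\beta\sqrt{N/D}\,(\sigma_A)_A,\qquad H(\sigma)=J\cdot\chi_\sigma,\qquad Z=\sum_\sigma e^{H(\sigma)} .
\]
The overlap is $R=R(\sigma,\rho)=\sigma\cdot\rho/N$, and $\hR=|R|+N^{-1/2}$. Let $K_j(R)$ be the average of $\sigma_S\rho_S$ over the sets $S$ of size $j$, so that $\chi_\sigma\cdot\chi_\rho=\beta^2NK_p$. The recursion $NRK_j=(N-j)K_{j+1}+jK_{j-1}$ gives $|K_j-R^j|\le C_jN^{-1}\hR^{j-2}$ by induction. Hence
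\begin{equation}\label{kraw}
K_p=R^p+O(1/N),\qquad |K_j|\le C_j\hR^j,\qquad
\hR^j\le C_jK_j+C_j'N^{-j/2}\quad(j\text{ even}).
\end{equation}
Constants $c,C>0$ may depend on $p$ and $\beta$ and may change from line to line.

Write $\xi(r)=\beta^2r^p$ and $\theta(r)=r\xi'(r)-\xi(r)$, and let $z$ be a standard Gaussian. The one-step functional is
\[
\mathcal P(s,r)=\ln2+\frac1s\ln\E\cosh^s\big(\sqrt{\xi'(r)}\,z\big)
+\frac12\big[\xi(1)-\xi'(r)+(1-s)\theta(r)\big].
\]
Given $m\in(0,1]$ and $q\in(0,1)$, set $v_*=\xi'(q)$. For $v<v_*$ let $m_v=m$ and
$\Phi_v(y)=m^{-1}\ln\E\cosh^m(y+\sqrt{v_*-v}\,z)$. For $v\ge v_*$ let $m_v=1$ and $\Phi_v=\ln\cosh$. Let
\[
dX_v=m_v\Phi_v'(X_v)\,dv+dB_v,\qquad X_0=0,\qquad g(v)=\E\,\Phi'_v(X_v)^2 .
\]
On $[0,v_*]$ the process $X$ is the Brownian motion $B$ reweighted by $\cosh^mB_{v_*}$. By It\^o's formula $\Phi_v'(X_v)$ is a martingale and $g'=\E\,\Phi''_v(X_v)^2$. For $v\le v_*$, the number $\Phi_v''(X_v)$ is the conditional mean of $1-\tanh^2X_{v_*}$ plus $m$ times the conditional variance of $\tanh X_{v_*}$. Therefore
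\begin{equation}\label{g}
g(0)=0,\qquad 0<g'\le1-g,\qquad g'\ge(1-g(v_*))^2\ \text{ on }[0,v_*].
\end{equation}
If $m_v$ is constant on $(v_1,v_2)$, then
\begin{equation}\label{girs}
\partial_k\Big[\frac1k\ln\E\,e^{k\Phi_{v_2}(y+\sqrt{v_2-v_1}\,z)}\Big]_{k=m_v}
=\frac12\int_{v_1}^{v_2}\E\big[\Phi_v'(X_v)^2\mid X_{v_1}=y\big]dv .
\end{equation}
Indeed the left side is $k^{-2}$ times a relative entropy, which Girsanov's theorem computes. Finally put
\[
\Gamma(u)=g(\xi'(u)),\qquad \mathcal O(u)=\int_0^u\xi''(r)\,(r-\Gamma(r))\,dr .
\]
The Parisi measure is unique \cite{AC}, and it equals $m\delta_0+(1-m)\delta_q$ if and only if $\mathcal O$ attains its minimum over $[0,1]$ on the support of this measure \cite{JT}. We assume the strict form of this condition.

\medskip\noindent
{\bf Hypothesis (H).} {\it There are $m,q\in(0,1)$ such that $\mathcal O(q)=0$, $\mathcal O>0$ on $(0,1]\setminus\{q\}$, and $\Gamma'(q)<1$.}
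\medskip

The last inequality is Gardner's stability condition. With $\gamma$ denoting Euler's constant, define
\begin{gather*}
U=\beta^2\big(1-(1-m)q^p\big),\qquad \Delta=\frac{N^2U^2}{2D}\sim\frac{p!\,U^2}{2}N^{2-p},\\
c_m=e^{-(1-m)\gamma},\qquad c_m'=(1-m)\,m^{m/(1-m)}e^{-\gamma}.
\end{gather*}
We write $\Lambda_N=\E\ln Z$ and regard (\ref{phi}) as a function of $x=\ln t+\Lambda_N$.

\begin{theorem}\label{main}
Let $p\ge4$ be even and assume {\rm(H)}. For every sequence $x=x_N$ that is bounded below and is $o(N)$,
\begin{equation}\label{T1}
\phi(x)=(1+o(1))\min_{y\in\mathbb R}\Big[\frac{y^2}{2\Delta}+c_me^{m(x-y)}\Big].
\end{equation}
If in addition $x\to\infty$, then
\begin{equation}\label{T2}
-\ln\Pb(\ln Z\le\Lambda_N-x)=(1+o(1))\min_{y\in\mathbb R}
\Big[\frac{y^2}{2\Delta}+c'_me^{\frac m{1-m}(x-y)}\Big].
\end{equation}
\end{theorem}

If $\omega>0$ solves $\omega e^\omega=m^2\Delta c_me^{mx}$, the minimum in (\ref{T1}) is $c_me^{mx}(1+\omega/2)e^{-\omega}$. So in this range the power law of \cite{CPV} is asymptotically exact if and only if $e^{mx}=o(N^{p-2})$. For the tail, put $x_c=(p-2)(1/m-1)\ln N$. The right side of (\ref{T2}) is asymptotic to $c'_me^{mx/(1-m)}$ when $x_c-x\to\infty$, and to $(x-x_c)^2/(2\Delta)$ when $x\ge(1+\epsilon)x_c$.

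\begin{proposition}\label{holds}
Hypothesis {\rm(H)} holds in each of the following cases.

{\rm(a)} $p\ge4$ is even and $\beta_c<\beta<\beta_c+\epsilon_p$, where $\beta_c$ is the critical inverse temperature and $\epsilon_p>0$ is small enough.

{\rm(b)} $\beta>\sqrt{2\ln2}$ and $p\ge p_0(\beta)$ is even.
\end{proposition}

The proposition is proved in Section~\ref{sH}. Until then we assume (H) and put $P=\mathcal P(m,q)$. Since $q$ minimizes $\mathcal O$, we have $g(v_*)=\Gamma(q)=q$. From (\ref{girs}) and a Gaussian integration by parts,
\begin{equation}\label{stat}
\partial_s\mathcal P(m,q)=-\tfrac12\mathcal O(q)=0,\qquad \beta\,\partial_\beta\mathcal P(m,q)=U .
\end{equation}
We shall also need
\begin{equation}\label{q23}
q\ge2/3 .
\end{equation}
To see this, note that $\mathcal O(q)=0$ means $\int_0^{v_*}g\,dv=\theta(q)\ge\frac34qv_*$. Taking $g$ as integration variable and using $(1-q)^2\le g'\le1$, we get
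$0\le\int_0^{v_*}(g-\frac34q)\,dv\le\frac{q^2}{32}\big((1-q)^{-2}-9\big)$.

\section{An exact representation}

Let $\E_t$ be the average over the couplings with the additional weight $e^{-tZ}$, normalized to a probability. Variances and covariances refer to this measure unless otherwise stated. Put
\[
w_\sigma=te^{H(\sigma)},\qquad V=\sum_\sigma w_\sigma=tZ,\qquad n=\E_tV=\phi'(x).
\]
Our aim is to compute $n$.

The measure is invariant under permutations of the sites. It is also invariant under the gauge transformation at any site $i$, which changes the sign of all $J_A$ with $i\in A$. In particular $\E_tJ=0$. Since $V$ is convex in $J$, two classical inequalities apply.
\begin{itemize}
\item The Poincar\'e inequality $\Var G\le\E_t|\nabla G|^2$ \cite{BL}. It also holds conditionally on any set of couplings.
\item Harg\'e's inequality \cite{Ha}: if the standard Gaussian measure is reweighted by a log-concave function and remains centred, the averages of convex functions do not increase. Thus $\E_tG\le\E G$ for convex $G$.
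\end{itemize}
The next lemma says that the weights fluctuate no more than a Poisson process would. Let $\E_t^\sigma$ be $\E_t$ reweighted by $w_\sigma$.

\begin{lemma}\label{pois}
Let $\E_*$ be $\E_t$ or $\E_t^\sigma$, and let $h_\rho$ be deterministic numbers. The variance of $\sum w_\rho h_\rho$ under $\E_*$ is at most $\E_*\sum w_\rho h_\rho^2$. If all $|h_\rho|\le1/2$, then
\[
\ln\E_*\exp\sum_\rho w_\rho h_\rho\le\E_*\sum_\rho w_\rho(h_\rho+h_\rho^2).
\]
\end{lemma}

\begin{proof}
For any numbers $k_\rho$, the function $\sum w_\rho e^{sk_\rho}$ is jointly convex in $(s,J)$. Marginals of log-concave functions are log-concave \cite{Pr}, so
$s\mapsto\ln\E_*\exp\sum w_\rho(1-e^{sk_\rho})$ is concave. Its second derivative at $0$ gives the first claim. For the second, take $k_\rho=\ln(1-h_\rho)$ and bound the value at $s=1$ by the tangent at $0$.
\end{proof}

Since $\E_t\nabla V=0$ by gauge symmetry, we obtain
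\begin{equation}\label{V}
\Var V\le n,\qquad \E_t|\nabla V|^2\le\beta^2Nn,\qquad \E_te^{V/2}\le e^n .
\end{equation}
In particular $dn/dx=n-\Var V$ lies in $[0,n]$. So $\phi$ is convex and $n\le\phi$.

Gaussian concentration gives $\Pb(|\ln Z-\Lambda_N|>y)\le2e^{-y^2/(2\beta^2N)}$. It follows that $\phi(N^{2/3})\ge cN^{1/3}$, while $\phi(-N^{2/3})$ and $\int_{-\infty}^{-N^{2/3}}\phi\,dx$ are $O(e^{-cN^{1/3}})$. Hence there is a point $x_-$ with
\begin{equation}\label{xminus}
n(x_-)=N^{-2},\quad |x_-|\le N^{2/3},\quad \phi(x_-)=O(N^{-4/3}),\quad\int_{-\infty}^{x_-}\phi\,dx=O(N^{-2/3}).
\end{equation}
Set $\ell=\ln^2N$. Most of the work will be done in the interval
\[
\mathcal W=\{x\in[x_-,x_-+\ell]:\ \Delta\, n(x)\le2\ell\}.
\]

\section{Bounds on one and two replicas}

We need the usual one-step picture with a polynomial rate. This section follows the method of Guerra \cite{Gu} and Talagrand \cite{Ta06,Ta07}.

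For $\tau\in[0,1]$ let $H_\tau(\sigma)=\sqrt\tau H(\sigma)+\sqrt{(1-\tau)v_*}\sum_iz_i\sigma_i$, with new independent standard Gaussians $z_i$. Let $Z_\tau$ be its partition function, and put
\begin{align*}
Z_\tau(u)&=\sum_{R(\sigma,\rho)=u}e^{H_\tau(\sigma)+H_\tau(\rho)},\\
P_\tau&=P-\tfrac12(1-\tau)\big[\xi(1)-\xi'(q)+(1-m)\theta(q)\big].
\end{align*}
The deficit $d(\tau)=NmP_\tau-\ln\E Z_\tau^m$ vanishes at $\tau=0$. Integration by parts and (\ref{kraw}) give
\begin{equation}\label{def}
d'(\tau)=\tfrac12Nm(1-m)\big\langle\xi(R)-\xi'(q)R+\theta(q)\big\rangle_\tau+O(1).
\end{equation}
Here $\langle\cdot\rangle_\tau$ is the Gibbs average over two replicas, with the disorder reweighted by $Z_\tau^m$. The function being averaged lies between $0$ and $C(R-q)^2$. The same computation with any exponent $s\in(0,1]$ gives
\begin{equation}\label{guerra}
\E Z^s\le Ce^{Ns\mathcal P(s,q)} .
\end{equation}
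This bound does not use (H), and it holds locally uniformly in $\beta$.

\begin{lemma}\label{two}
For all $\tau\in[0,1]$ and $u\in[-1,1]$,
\[
\E Z_\tau(u)^{m/2}\le C\exp\big(NmP_\tau-cN\min\{|u-q|,1-\tau\}^2\big).
\]
At $\tau=1$ the minimum may be replaced by the distance from $u$ to $\{0,q,-q\}$.
\end{lemma}

\begin{proof}
Write $[a,b]$ for the symmetric $2\times2$ matrix with diagonal entries $a$ and off-diagonal entries $b$. Functions act on matrices entrywise. Put $Q_3=[1,u]$, $m_1=m/2$ and
\[
\begin{array}{llll}
Q_1=[\,|u|,u],&Q_2=[q,u],&m_2=k,&\text{if }|u|\le q,\\
Q_1=[q,q\operatorname{sgn}u],&Q_2=[\,|u|,u],&m_2=k/2,&\text{if }|u|>q.
\end{array}
\]
The parameter $k$ stays in a small neighbourhood of $k_0$, where $k_0=m$ in the first case and $k_0=1$ in the second. Thus $m_1<m_2<1$.

At each site take independent Gaussian vectors $\eta_i^1,\eta_i^2\in\mathbb R^2$ with covariances $\xi'(Q_1)$ and $\xi'(Q_2)-\xi'(Q_1)$. For $0\le r\le\tau$, replace $\sqrt\tau\,(H(\sigma)+H(\rho))$ in $Z_\tau(u)$ by
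\[
\sqrt r\,(H(\sigma)+H(\rho))+\sqrt{\tau-r}\,\sum_i(\eta_i^1+\eta_i^2)\cdot(\sigma_i,\rho_i),
\]
and call the result $\mathcal Z_r$. Let $\E_2$ integrate the $\eta_i^2$ only. By integration by parts, the $r$-derivative of $(m_1N)^{-1}\ln\E(\E_2\mathcal Z_r^{m_2})^{m_1/m_2}$ equals, up to $O(1/N)$,
\[
\tfrac12\sum\Big[\xi(Q_3)-\xi'(Q_2)Q_3-(1-m_2)\langle\xi(\mathbf R)-\xi'(Q_2)\mathbf R\rangle_2
-(m_2-m_1)\langle\xi(\mathbf R)-\xi'(Q_1)\mathbf R\rangle_1\Big].
\]
The products are entrywise and the sum is over the four entries. The matrix $\mathbf R$ contains the overlaps between two pairs. The brackets are probability averages in which the two pairs have the same $\eta^2$ (index 2) or conditionally independent ones (index 1).

By convexity $\xi(\mathbf R)-\xi'(Q)\mathbf R\ge-\theta(Q)$ in every entry. At $r=0$ we remove the constraint $R=u$ with a multiplier $\lambda$. This gives
$\frac2{mN}\ln\E Z_\tau(u)^{m/2}\le\mathcal B(k,\lambda)+O(1/N)$, where
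\begin{align*}
\mathcal B&=2\ln2-\lambda u+\frac1{m_1}\ln\E(\E_2\Xi^{m_2})^{m_1/m_2}\\
&\quad+\tau\big[\xi(1)-\xi'(u_2)+(1-k)\theta(u_2)+(k-m)\theta(u_1)\big],\\
\Xi&=\cosh y\cosh y'\cosh\lambda+\sinh y\sinh y'\sinh\lambda .
\end{align*}
Here $u_1=\min(|u|,q)$, $u_2=\max(|u|,q)$ and $(y,y')=\sqrt{(1-\tau)v_*}\,(z,z)+\sqrt\tau\,(\eta^1+\eta^2)$. The second derivatives of $\mathcal B$ near $(k_0,0)$ are bounded uniformly in $\tau$ and $u$. So a first derivative of size $\epsilon$ allows us to lower $\mathcal B$ by $c\epsilon^2$.

Let $u\ge0$ and $v_\tau(u)=\tau\xi'(u)+(1-\tau)v_*$. Direct evaluation and (\ref{girs}) give, at $(k_0,0)$,
\[
\mathcal B=2P_\tau,\qquad\partial_\lambda\mathcal B=g(v_\tau(u))-u,\qquad
\pm\partial_k\mathcal B=\tau\int_u^q\xi''(r)\big[g(v_\tau(r))-r\big]dr ,
\]
with the upper sign for $u\le q$. Since $\Gamma'(q)<1$, we can fix $\epsilon_0\in(0,q/2)$ such that $|\Gamma(u)-q|\le(1-c)|u-q|$ for $|u-q|\le\epsilon_0$. There are four cases.

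(i) Let $|u-q|\le\epsilon_0$. The point $v_\tau(u)$ lies between $\xi'(u)$ and $v_*$, and $g$ is increasing. Hence $|\partial_\lambda\mathcal B|\ge c|u-q|$.

(ii) Let $|u-q|\ge\epsilon_0$, with $u$ of either sign. At $\tau=0$ we have $\mathcal B(k_0,0)=2P_0$ and $\partial_\lambda\mathcal B=q-u$. By continuity there is $\tau_0>0$ such that $\min\mathcal B\le2P_\tau-c$ for $\tau\le\tau_0$.

(iii) Let $\tau\ge\tau_0$ and $||u|-q|\ge\epsilon_0$. If $u\ge0$, then $g'\ge c$ and $\mathcal O(q)=0$ give
\[
\pm\partial_k\mathcal B=\tau\mathcal O(u)+\tau\int_u^q\xi''(r)\big[g(v_\tau(r))-g(\xi'(r))\big]dr\ge\tau\mathcal O(u)+c(1-\tau).
\]
If $u<0$, the Cauchy--Schwarz inequality shows that $\mathcal B(k,0)$ is at most its value at $|u|$.

(iv) Let $\tau\ge\tau_0$ and $|u+q|\le\epsilon_0$. Take $(k,\lambda)=(k_0,0)$, and apply Cauchy--Schwarz in $\E_2$ if $|u|>q$. We get the same expression as at $|u|$, except that $\E h(y_1)^2$ is replaced by $\E h(y_1)h(y_2)$. Here $h=e^{m\Phi_v/2}$, $v=v_\tau(u_1)$, and $y_1,y_2$ are Gaussians of variance $v$ whose correlation $\varrho$ satisfies
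\[
1-\varrho^2=4\tau(1-\tau)v_*\xi'(u_1)/v^2\ge c(1-\tau).
\]
The function $h$ is even, and $h(y_1)$ has variance at least $c$. Its Hermite expansion gives $\E h(y_1)h(y_2)\le\E h(y_1)^2-c(1-\varrho^2)$. Thus $\mathcal B\le2P_\tau-c(1-\tau)$.

This proves the first claim. At $\tau=1$ we have $Z_1(-u)=Z_1(u)$. For small $u\ge0$ we have $|\partial_\lambda\mathcal B|\ge u/2$, because $\Gamma(u)\le\xi'(u)$. Near $q$ we use (i), and elsewhere we use (iii) with $\mathcal O(u)\ge c$.
\end{proof}

\begin{lemma}\label{rate}
$\Lambda_N=NP+O(N^{11/12})$.
\end{lemma}

\begin{proof}
The upper bound follows from (\ref{guerra}) and Jensen's inequality. Since $Z_\tau(u)\le Z_\tau^2$, we have $Z_\tau^{m-2}Z_\tau(u)\le Z_\tau(u)^{m/2}$. So Lemma~\ref{two} gives
\[
\langle\mathbf 1(|R-q|\ge\epsilon)\rangle_\tau\le CNe^{d(\tau)-cN\epsilon^2}\qquad(\epsilon\le1-\tau).
\]
Take $N\epsilon^2=C(|d|+\ln N)$. By (\ref{def}), $|d'|\le C(|d|+\ln N)$ as long as $\tau\le1-N^{-1/3}$ and $|d|\le N^{1/4}$. Gronwall's lemma gives $d(1-N^{-1/3})\le C\ln N$, and therefore $d(1)\le CN^{2/3}$.

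The convex function $h(s)=\ln\E Z^s-NsP$ thus satisfies $h(m)\ge-CN^{2/3}$. By (\ref{stat}) and (\ref{guerra}) it also satisfies $h(m+N^{-1/6})\le CN^{2/3}$. Hence $h(s)\ge-CN^{5/6}$ for $0<s<m$. Gaussian concentration gives $\ln\E Z^s\le s\Lambda_N+s^2\beta^2N/2$, and we take $s=N^{-1/12}$.
\end{proof}

From now on $\delta=N^{-1/30}$, and estimates are uniform in $x\in\mathcal W$. A random variable is called \emph{negligible} if each of its absolute moments under $\E_t$ is smaller than any power of $N$. By (\ref{V}) and Harg\'e's inequality, all moments of $V$ and of $\max|H|$ are polynomially bounded. Multiplying by these variables therefore preserves negligibility.

Call a pair of configurations \emph{bad} if its overlap is at distance more than $\delta$ from $\{0,q,-q\}$.

\begin{lemma}\label{negl}
The sum of $w_\sigma w_\rho$ over bad pairs is negligible. So is the sum of $w_\sigma$ over the $\sigma$ with $|H(\sigma)-NU|>N\delta$.
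\end{lemma}

\begin{proof}
Call the two sums $S_2$ and $S_1$. On $\mathcal W$ we have $|\ln t+NP|\le CN^{11/12}=o(N\delta^2)$. The function $Z_1(u)^{m/2}$ is the exponential of a convex function of $J$, so it is convex. Harg\'e's inequality and Lemma~\ref{two} give $\E_tS_2^{m/2}\le e^{-cN\delta^2}$.

Next, for $\epsilon>0$,
\[
S_1\le t\sum_\pm e^{\mp\epsilon NU-\epsilon N\delta}\sum_\sigma e^{(1\pm\epsilon)H(\sigma)} .
\]
We take the $m$-th power and use Harg\'e's inequality, (\ref{guerra}) at $(1\pm\epsilon)\beta$, and (\ref{stat}). With $\epsilon$ a small multiple of $\delta$, this gives $\E_tS_1^m\le e^{-cN\delta^2}$. Since $S_2\le V^2$ and $S_1\le V$, H\"older's inequality extends both bounds to all moments.
\end{proof}

\section{The leading term}

We now show that, under $\E_t$, the weights of the states follow a power law of index $m$ over any polynomial range. Write $\rho\sim\sigma$ if $|R(\sigma,\rho)|\ge1/4$. Fix $M=1+(4p+6)/m$, and for $0\le a\le N^M$ define
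\[
W_\sigma=\sum_{\rho\sim\sigma}w_\rho,\qquad f_\sigma=w_\sigma e^{-aW_\sigma},\qquad
F=\sum_\sigma f_\sigma,\qquad L(a)=\E_tF .
\]
Here $W_\sigma$ is the weight of the state of $\sigma$, and $F$ keeps the states of weight at most about $1/a$. Note that $L(0)=n$ and $-L'(a)=\E_t\sum f_\sigma W_\sigma$. We also put
\[
\mathbf u=\sum_\sigma f_\sigma\chi_\sigma,\qquad \mathcal M_j=\E_t\sum_{\sigma,\rho}f_\sigma f_\rho\,\hR(\sigma,\rho)^j .
\]
We write $X\lesssim Y$ if $X\le\ell^CY$ up to a term smaller than any power of $N$, and $X=\tO(Y)$ if $|X|\lesssim Y$. Norms of tensors are Euclidean.

\begin{lemma}\label{mom}
For each fixed even $j\ge2$, and for $k=1,2,3$,
\[
\mathcal M_j\lesssim|L'(a)|+N^{-j/2}\E_tF^2,\qquad
\E_t|\nabla^kF|^2\lesssim N^k\mathcal M_{kp},\qquad \E_t|\mathbf u|^2\lesssim N^2\mathcal M_{2p}.
\]
\end{lemma}

\begin{proof}
The chain rule gives
\[
\nabla^kf_\sigma=\sum_{\rho_1,\dots,\rho_k}b_k(\sigma;\rho_1,\dots,\rho_k)\,\chi_{\rho_1}\otimes\dots\otimes\chi_{\rho_k}.
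\]
Each derivative falls on $w_\sigma$, or creates a factor $-a\sum_{\rho\sim\sigma}w_\rho\chi_\rho$, or falls on such a factor. So if we fix any one argument of $|b_k|$ equal to $\rho$ and sum over the others, the result is at most $C\pi_\rho$, where
\[
\pi_\rho=(1+aW_\rho)^3f_\rho+aw_\rho\sum_{\sigma\sim\rho}(1+aW_\sigma)^2f_\sigma .
\]
We claim that
\begin{equation}\label{pi}
\pi_\rho\le2\ell^6f_\rho+r_\rho,\qquad\text{with $r_\rho\ge0$ and $\textstyle\sum r_\rho$ negligible.}
\end{equation}
Let $B_\rho$ be the total weight of the configurations that form a bad pair with $\rho$. Suppose that $\sigma\sim\rho$ and $\sigma'\sim\rho$, and that neither pair is bad. The triangle inequality for the Hamming distance and (\ref{q23}) give $|R(\sigma,\sigma')|\ge2(q-\delta)-1\ge1/4$. Hence $W_\rho\le W_\sigma+B_\rho$ for such $\sigma$, and $e^{-aW_\sigma}\le e^{-aW_\rho}+aB_\rho$. Therefore
\[
aw_\rho\sum_{\sigma\sim\rho}f_\sigma\le aW_\rho f_\rho+a(1+aV)w_\rho B_\rho .
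\]
Now (\ref{pi}) follows from Lemma~\ref{negl} and the inequality $(1+y)^3e^{-y}\le\ell^3e^{-y}+Ce^{-\ell/2}$ for $y\ge0$.

Expand $|\nabla^kF|^2$ and use $|\chi_\rho\cdot\chi_{\rho'}|\le CN\hR^p$. By the in\-equal\-ity of arithmetic and geometric means,
\[
|\nabla^kF|^2\le CN^k\sum_{\rho,\rho'}\pi_\rho\pi_{\rho'}\hR(\rho,\rho')^{kp}.
\]
With (\ref{pi}) this proves the second bound. For the third, $\E_t\mathbf u=0$ by gauge symmetry, so $\E_t|\mathbf u|^2\le\E_t|\nabla\mathbf u|^2$. The tensor $\nabla\mathbf u=\sum b_1(\sigma;\rho)\chi_\sigma\otimes\chi_\rho$ is bounded in the same way.

For the first bound, fix a site $i$ and a set $S\ni i$ of size $j$, and put $T_S=\sum f_\sigma\sigma_S$. This is odd under the gauge transformation at $i$. It therefore has mean zero given the couplings that do not contain $i$, and the conditional Poincar\'e inequality gives
\[
\E_tT_S^2\le\E_t\sum b_1(\sigma;\rho)b_1(\sigma';\rho')\,\sigma_S\sigma'_S\;\frac{\beta^2N}D\sum_{A\ni i}\rho_A\rho'_A .
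\]
By permutation symmetry the left side is $\E_t\sum f_\sigma f_{\sigma'}K_j$. Average the right side over $S\ni i$ and apply (\ref{kraw}) to the other $N-1$ sites. The factor multiplying $b_1b_1$ is then bounded in absolute value by
\[
C\hR(\sigma,\sigma')^{j-1}\hR(\rho,\rho')^{p-1}\le C\hR(\sigma,\sigma')^{j+p-2}+C\hR(\rho,\rho')^{j+p-2}.
\]
From (\ref{kraw}) and (\ref{pi}) we conclude that $\mathcal M_j\lesssim\mathcal M_{j+p-2}+N^{-j/2}\E_tF^2$. A pair that is not bad has either $\hR\le2\delta$ or $\sigma\sim\rho$. Hence
$\mathcal M_{j+p-2}\lesssim\delta^{p-2}\mathcal M_j+|L'(a)|$, and the term in $\mathcal M_j$ can be absorbed.
\end{proof}

\begin{proposition}\label{power}
Uniformly for $x\in\mathcal W$ and $0\le a\le N^M$,
\begin{equation}\label{law}
(1+a)L'(a)=\big(m-1+\tO(\delta)\big)L(a),\qquad L(a)=n(1+a)^{m-1}\big(1+\tO(\delta)\big).
\end{equation}
If moreover $a\ge N^{M-1}$, then
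\begin{equation}\label{light}
\E_t|\mathbf u|^2+\E_t|\nabla F|^2\lesssim\Delta L(a)^2,\qquad\E_t|\nabla^3F|^2\lesssim\Delta^{3/2}L(a)^2 .
\end{equation}
\end{proposition}

\begin{proof}
As in the derivation of the Ghirlanda--Guerra identities \cite{GG}, we integrate the energy by parts:
\[
\E_t[H(\sigma)f_\sigma]=\E_t\,\chi_\sigma\cdot(\nabla f_\sigma-f_\sigma\nabla V).
\]
Sum over $\sigma$, divide by $\beta^2N$ and use Lemma~\ref{negl}. Up to a term smaller than any power of $N$,
\begin{equation}\label{ibp}
-\big(q^p+O(\delta)\big)(1+a)L'=\big((1-m)q^p+O(\delta)\big)L-\E_t\sum_\sigma f_\sigma Y_\sigma ,
\end{equation}
where
\[
Y_\sigma=\sum_{\rho:\ |R(\sigma,\rho)|\le\delta}w_\rho K_p(R(\sigma,\rho))
\]
is the effect of all the other states. When $n$ is large, this term cannot be controlled by taking absolute values.

Put $\mu=1+L'(0)/n\le1$ and $\bar Y=\E_t^\sigma Y_\sigma$. By gauge symmetry $\bar Y$ does not depend on $\sigma$, and it equals $n^{-1}\E_t\sum w_\sigma Y_\sigma$. At $x=x_-$ we have $|\bar Y|\le C\delta^p\E_tV^2/n\le C\delta^p$, so (\ref{ibp}) at $a=0$ gives $\mu=m+O(\delta)$. The function $\mu$ is continuous on the interval $\mathcal W$. It is therefore enough to prove the proposition, which includes $\mu=m+\tO(\delta)$, under the provisional assumption $\mu\ge m/2$. Under this assumption (\ref{ibp}) at $a=0$ reads
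\begin{equation}\label{mu}
\mu=m+q^{-p}\bar Y+O(\delta).
\end{equation}

\emph{Concentration of $Y_\sigma$.} At $a=0$ we have $|L'|\le n$ and $\E_tF^2\le n^2+n$. Since $n\lesssim N^{p-2}$, Lemma~\ref{mom} gives $\mathcal M_{2p-2}\lesssim n$. Apply Lemma~\ref{pois} to $\E_t^\sigma$ with
$h_\rho=\pm\delta^{-1}K_p\mathbf 1(|R|\le\delta)$. We have $|h_\rho|\le1/2$ and
$\E_t^\sigma\sum w_\rho h_\rho^2\le C\mathcal M_{2p-2}/n\lesssim1$. Thus $|Y_\sigma-\bar Y|\le\ell^C\delta$ outside an event of probability $2e^{-\ell}$ under $\E_t^\sigma$. Since $f_\sigma\le w_\sigma$ and $|Y_\sigma|\le V$, it follows that for every $a$
\begin{equation}\label{Y}
\E_t\sum_\sigma f_\sigma Y_\sigma=\bar YL(a)+\tO(\delta L(a)).
\end{equation}
Equations (\ref{ibp})--(\ref{Y}) give $(1+a)L'=(\mu-1)L+\tO(\delta L)$. We integrate from $L(0)=n\ge N^{-2}$ and obtain (\ref{law}) with $\mu$ in place of $m$.

\emph{The light states.} Let $a\ge N^{M-1}$. Since $\mu\ge m/2$, the choice of $M$ gives $aL\ge N^{2p}$. Hence $|L'|\lesssim L/a\le N^{-2p}L^2$. By Lemma~\ref{mom}, $\mathcal M_j\lesssim N^{-j/2}\E_tF^2$ for even $j\le3p$, and so
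\[
\E_t|\nabla^kF|^2\lesssim\Delta^{k/2}\E_tF^2\quad(k=1,2,3),\qquad\E_t|\mathbf u|^2\lesssim\Delta\,\E_tF^2 .
\]
The Poincar\'e inequality and the case $k=1$ give $\E_tF^2\le2L^2$. By gauge symmetry $\E_t\nabla F=0$, so $\E_t|\nabla F|^2\le\E_t|\nabla^2F|^2$. This proves (\ref{light}).

\emph{The value of $\bar Y$.} For the same $a$, we have $\sum f_\sigma w_\rho K_p=\mathbf u\cdot\nabla V/(\beta^2N)$. The pairs with $\rho\sim\sigma$ contribute at most $|L'|$ to the mean of this sum. By (\ref{V}) and (\ref{light}),
\[
\Big|\E_t\sum_\sigma f_\sigma Y_\sigma\Big|\lesssim\sqrt{\Delta n/N}\;L+L/a\lesssim N^{-1/2}L .
\]
Comparison with (\ref{Y}) gives $\bar Y=\tO(\delta)$. By (\ref{mu}), $\mu=m+\tO(\delta)$.
\end{proof}

\section{The correction from the other states}

If the states were independent, the number of light states would not depend on $t$, and (\ref{law}) would give $n\propto t^m$. We now compute the actual dependence. The argument iterates the Poincar\'e inequality, as in higher order concentration of measure \cite{AW}. Gauge symmetry leaves only one term of low order.

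\begin{proposition}\label{eqn}
For large $N$ we have $\mathcal W=[x_-,x_-+\ell]$. There is a number $\alpha_N>0$ such that, uniformly on this interval,
\begin{equation}\label{lambert}
\ln n+m\Delta n=mx+\ln(m\alpha_N)+\tO(\delta).
\end{equation}
\end{proposition}

\begin{proof}
Consider a subinterval of $\mathcal W$ of length at most one, whose left end corresponds to $t_0$. On it take $a=N^Mt_0/t$, which lies in $[N^{M-1},N^M]$. Then $F/t$ is a function of $J$ that does not depend on $t$. Hence
\begin{equation}\label{flow}
\frac d{dx}\ln\frac Lt=-\frac{\Cov(F,V)}L .
\end{equation}

By gauge symmetry $\E_t\partial_A\partial_{A'}F=0$ for $A\ne A'$. By permutation symmetry $\kappa=\E_t\partial_A^2F$ does not depend on $A$. So the first and second derivatives of $G=F-\kappa|J|^2/2$ have mean zero. Three applications of the Poincar\'e inequality, followed by (\ref{light}), give
\[
\Var G\le\E_t|\nabla G|^2\le\E_t|\nabla^2G|^2\le\E_t|\nabla^3F|^2\lesssim\Delta^{3/2}L^2 .
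\]
With (\ref{V}) this yields $|\Cov(G,V)|\lesssim\Delta^{3/4}\sqrt n\,L\lesssim N^{-1/2}L$.

To find $\kappa$ we integrate by parts:
$D\kappa=\E_t\,J\cdot\nabla F+\E_t\,\nabla V\cdot\nabla F$. The second term is $\tO(\sqrt NL)$ by (\ref{V}) and (\ref{light}). For the first term,
\[
J\cdot\nabla F=\sum_\sigma f_\sigma\Big(H(\sigma)-a\sum_{\rho\sim\sigma}w_\rho H(\rho)\Big).
\]
By Lemma~\ref{negl} and (\ref{law}), its mean is $NU(L+aL')+\tO(N\delta L)$. Thus
\[
\kappa=\frac{NUL}D\big(m+\tO(\delta)\big).
\]
Moreover $\frac d{dx}\E_t|J|^2=-\Cov(|J|^2,V)$. This is at most $2\sqrt{Dn}$ in absolute value, because $\Var|J|^2\le4\E_t|J|^2\le4D$. Since $N\sqrt{n/D}\lesssim1$, equation (\ref{flow}) becomes
\[
\frac d{dx}\Big[\ln\frac Lt-\frac{mNU}{2D}\,\E_t|J|^2\Big]=\tO(\delta).
\]

Both terms in the bracket are known. By (\ref{law}), $\ln(L/t)=\ln n-mx+\tO(\delta)$ up to an additive constant on the subinterval. A last integration by parts and Lemma~\ref{negl} give
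\begin{equation}\label{norm}
\E_t|J|^2=D-\E_t\sum_\sigma w_\sigma H(\sigma)=D-NUn\,(1+O(\delta)).
\end{equation}
So $\ln n+m\Delta n-mx$ varies by $\tO(\delta)$ on the subinterval. At most $\ell+1$ subintervals cover $\mathcal W$, and (\ref{lambert}) follows on $\mathcal W$.

Since $n$ is nondecreasing, (\ref{lambert}) implies $\Delta n\le x-x_-+o(1)<2\ell$ on $\mathcal W$. By continuity $\mathcal W$ is the whole interval.
\end{proof}

\section{The tail of the free energy}

We can now prove Theorem~\ref{main}. By passing to subsequences we may treat the different ranges of $x$ separately.

\medskip\noindent\emph{The transform on $\mathcal W$.}
Let $n_0(x)$ solve (\ref{lambert}) without the error term. The left side of (\ref{lambert}) has derivative at least one with respect to $\ln n$, so $n=n_0(1+o(1))$ uniformly on $\mathcal W$. Put
\[
\phi_0(x)=\min_y\Big[\frac{y^2}{2\Delta}+\alpha_Ne^{m(x-y)}\Big].
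\]
The minimum is attained at $y=\Delta n_0$. Thus $\phi_0=n_0/m+\Delta n_0^2/2$ and $\phi_0'=n_0$. Integrating from $x_-$ and using (\ref{xminus}), we obtain
\begin{equation}\label{onW}
\phi=(1+o(1))\phi_0+O(N^{-4/3})\qquad\text{uniformly on }\mathcal W .
\end{equation}

\medskip\noindent\emph{The constant.}
Define $x_1$ by $\alpha_Ne^{mx_1}=1$. Then $x_1-x_-=(2/m)\ln N+O(1)$, and $\phi(x_1+s)\to e^{ms}$ for each fixed $s$. Let $\mathcal E$ be an independent exponential variable of mean one, and put $\zeta=\ln\mathcal E-\ln Z+\Lambda_N$. We have $\Pb(\zeta>x)=e^{-\phi(x)}$ and $\E\zeta=-\gamma$. So $\zeta-x_1$ converges in law to $m^{-1}\ln\mathcal E$.

This sequence is uniformly integrable. On the right this follows from the convexity of $\phi$. On the left, (\ref{xminus}) and (\ref{onW}) give $\int_{-\infty}^{x_1-s}\phi\,dx\le Ce^{-ms}+o(1)$. Hence $-\gamma-x_1\to-\gamma/m$, that is, $\alpha_N\to c_m$.

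Replacing $\alpha_N$ by $c_m$ changes $\phi_0$ and $n_0$ by a factor $1+o(1)$, and we make this replacement from now on. We have proved (\ref{T1}) for $x\le x_+$, where $x_+=x_-+\ell\sim\ln^2N$.

\medskip\noindent\emph{Lower bound on $\phi$ beyond $\mathcal W$.}
When $x/\ln N\to\infty$, both minima in the theorem are asymptotic to $x^2/(2\Delta)$. Following \cite{PV}, we use Ehrhard's inequality \cite{Eh} in this form: if $G$ is a convex function of a Gaussian vector, the standard normal quantile of $\Pb(G\le s)$ is concave in $s$. The variable $-\ln\mathcal E$ is a limit in law of normalized maxima of independent Gaussians, and $\ln Z$ is convex in $J$. So the property holds for $-\zeta$. In other words, the function $\psi$ defined by $\Pb(z>\psi(x))=e^{-\phi(x)}$ is convex.

We have $\psi\sim\sqrt{2\phi}$ when $\phi\to\infty$. By (\ref{onW}), $\psi(x)\sim x/\sqrt\Delta$ at the two points $x_+/2$ and $x_+$. Convexity then gives
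\begin{equation}\label{low}
\phi(x)\ge(1-o(1))\,\frac{x^2}{2\Delta}\qquad\text{for all }x\ge x_+ .
\end{equation}

\medskip\noindent\emph{Upper bound.}
Let $\ln N\ll x\ll N$. Write $\Pb_\lambda$ for the law of independent centred Gaussian couplings of variance $\lambda^2$, and $\Lambda_N(\lambda)$ for the mean of $\ln Z$ under it. This function is convex in $\lambda$. By (\ref{guerra}) and (\ref{stat}), near $\lambda=1$ it is at most
\[
N\big[P+(\lambda-1)U+C(\lambda-1)^2\big]+C,
\]
and by Lemma~\ref{rate} equality holds at $\lambda=1$ up to $o(N)$. So $\Lambda_N'(\lambda_N)/N\to U$ whenever $\lambda_N\to1$. We can therefore choose $\lambda$ with $\Lambda_N(\lambda)=\Lambda_N-x-1$ and $1-\lambda\sim x/(NU)$.

Since $\ln Z\ge0$, Markov's inequality gives $\Pb_\lambda(\ln Z\le\Lambda_N-x)\ge c/N$. Outside an event of $\Pb_\lambda$-probability $e^{-\ell/4}$ we have $|J|^2\ge\lambda^2(D-\sqrt D\ln N)$, and then
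\[
\ln\frac{d\Pb}{d\Pb_\lambda}\ge D\ln\lambda+\frac{1-\lambda^2}2(D-\sqrt D\ln N)=-(1+o(1))D(1-\lambda)^2 .
\]
Consequently
\[
e^{-(1+o(1))x^2/(2\Delta)}\le\Pb(\ln Z\le\Lambda_N-x)\le e^{1-\phi(x)} ,
\]
where the second inequality is Markov's inequality for $e^{-tZ}$. With (\ref{onW}) and (\ref{low}), this completes the proof of (\ref{T1}). It also proves (\ref{T2}) for $x\ge\ell/2$.

\medskip\noindent\emph{The tail for $x\le\ell/2$.}
For $s\in[0,x_+]$ let $t=e^{s-\Lambda_N}$ and $n=n(s)$. The event $V\le n+2\sqrt n$ is the event $\ln Z\le\Lambda_N-x$ with
\[
x=s-\ln(n+2\sqrt n)=(1-m)s+m\Delta n_0(s)+O(1).
\]
By continuity, any sequence $x\to\infty$ with $x\le\ell/2$ is of this form, with $s\to\infty$. Then $n\to\infty$ and $x=s-\ln n_0+o(1)$. By (\ref{V}), $|V-n|\le2\sqrt n$ with probability at least $3/4$ under $\E_t$. Since $\Pb(\,\cdot\,)=e^{-\phi(s)}\E_t[e^V;\,\cdot\,]$, we get
\begin{align*}
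-\ln\Pb(V\le n+2\sqrt n)&=\phi(s)-n+O(\sqrt n)\\
&=(1+o(1))\Big[\frac{1-m}m\,n_0+\frac{\Delta n_0^2}2\Big].
\end{align*}
Substitution shows that the last bracket is the minimum in (\ref{T2}) at the point $s-\ln n_0$, attained at $y=\Delta n_0$. The logarithm of that minimum is Lipschitz in $x$ with constant $m/(1-m)$, so the shift $o(1)$ does not matter. The theorem is proved. \qed

\section{Where the hypothesis holds}\label{sH}

We prove Proposition~\ref{holds}. Let $u(v)=(v/(p\beta^2))^{1/(p-1)}$ be the inverse of $\xi'$, so that $\mathcal O(u(v))=\int_0^v(u-g)$.

\medskip\noindent\emph{Near the critical temperature.}
The existence of a one-step phase here is due to Zhou \cite{Zh}; we need the strict inequalities. For $m=1$ the function $g=g_1$ does not depend on $v_*$, and $g_1'(v)=e^{-v/2}\E\cosh^{-3}(\sqrt v\,z)$. By the criterion of \cite{JT}, $\beta_c$ is the largest $\beta$ for which $\int_0^v(u-g_1)\ge0$ for all $v$. At $\beta_c$, the positive zeros of this integral are the maximizers of $v^{-p/(p-1)}\int_0^vg_1$, a function that vanishes at $0$ and at $\infty$. They are zeros of
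\[
\Psi(v)=\int_0^vg_1-\Big(1-\frac1p\Big)vg_1(v)=\int_0^v\Big(\frac vp-s\Big)g_1'(s)\,ds .
\]

The function $\sqrt s\,\E\cosh^{-3}(\sqrt s\,z)$ is increasing. So for $v\le2$ we can write $g_1'(s)=h(s)s^{-1/2}e^{-s/v}$ with $h$ increasing. Since $p\ge4$,
\[
\Psi(v)\le h(v/4)\,v^{3/2}\int_0^1\Big(\frac14-y\Big)y^{-1/2}e^{-y}dy
=h(v/4)\,v^{3/2}\Big(\frac1e-\frac I4\Big)<0,
\]
where $I=\int_0^1y^{-1/2}e^{-y}dy\ge2(1-\frac13+\frac1{10}-\frac1{42})>4/e$. On $[2,\infty)$ the function $vg_1'$ decreases, so $\Psi'=g_1/p-(1-1/p)vg_1'$ is strictly increasing. Hence $\Psi$ has exactly one positive zero $v_c$, and $\Psi'(v_c)>0$. With $q=g_1(v_c)$, this last inequality is $\Gamma'(q)<1$. So at $\beta_c$ all the conditions in (H) hold, except that $m=1$.

For $m$ close to $1$, the implicit function theorem gives a solution $v_*$ near $v_c$ of $\int_0^{v_*}g=(1-1/p)v_*g(v_*)$. Define $q=g(v_*)$, and define $\beta(m)$ by $\xi'(q)=v_*$. Then $\Gamma(q)=q$ and $\mathcal O(q)=0$. As $m\uparrow1$, $\Gamma$ converges in $C^1$. The positivity of $\mathcal O$ persists near $0$ because $\Gamma\le\xi'$, near $q$ because $\Gamma'<1$, and elsewhere by continuity. So (H) holds at $\beta(m)$ for $m<1$ close to $1$. The Parisi measure is then different from $\delta_0$, so $\beta(m)>\beta_c$. Since $\beta(m)$ is continuous and tends to $\beta_c$, part (a) follows.

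\medskip\noindent\emph{Large $p$.}
Minimize $\mathcal P(s,r)$ over $r\in[1-p^{-2},1]$ and over $s$ in a small closed interval centred at $s_0=\sqrt{2\ln2}/\beta<1$. On this box $v=\xi'(r)\sim\beta^2p$ and $\E\cosh^s(\sqrt v\,z)\sim2^{1-s}e^{s^2v/2}$. So $\mathcal P\to s^{-1}\ln2+s\beta^2/2$ uniformly, and the minimizing $s$ tends to $s_0$.

The derivative $\partial_r\mathcal P$ has the sign of $r-1+\E\cosh^{s-2}(\sqrt v\,z)/\E\cosh^s(\sqrt v\,z)$. The ratio lies in $(0,e^{-s^2v/2}]$, by the first of the inequalities
\[
\cosh(sy)\le\cosh^sy\le2\cosh(sy).
\]
So for large $p$ the minimizer $(m,q)$ is an interior point. Stationarity gives $\Gamma(q)=q$, $\mathcal O(q)=0$ and $1-q\le e^{-m^2v_*/2}$.

By the same inequalities, the law of $X$ on $[0,v_*]$ has density at most $2$ with respect to that of a Brownian motion with a random drift $\pm m$. For $v\le v_*$, the signs of $X_v$ and $X_{v_*}$ thus differ with probability at most $2e^{-m^2v/2}$. The martingale property gives $\sqrt{g(v)}\ge\E[\operatorname{sgn}(X_v)\tanh X_{v_*}]$, and so $1-g(v)\le10e^{-m^2v/2}$.

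By (\ref{g}), $g'\le p^{-3}<u'$ on $[C\ln p,\xi'(1)]$ for a suitable $C$ independent of $p$. On this range $u-g$ is strictly increasing and vanishes at $v_*$. This gives $\Gamma'(q)<1$, and $\int_0^v(u-g)>0$ there except at $v_*$. On $(0,1/2]$ we have $g\le v<u$, and $\int_0^{1/2}(u-g)\ge3/8-o(1)$. On $[1/2,C\ln p]$ we have $u-g\ge u-1=-O(p^{-1}\ln p)$, so the integral stays positive. This proves (b). \qed

\section{Conclusions}

For even $p\ge4$ and under (H), the power law given by the sum over disjoint blocks remains exact far outside the region of typical samples. It holds until $\phi$, which is of the order of the number of states removed by the weight $e^{-tZ}$, reaches the scale $N^{p-2}$. From there on, up to every $x=o(N)$, a single additional variable accounts for the leading behaviour.

Equation (\ref{norm}) identifies this variable. On $\mathcal W$ the mean square coupling under $\E_t$ is $1-(2+o(1))y/(NU)$, where $y$ is the minimizer in (\ref{T1}). Couplings of this size correspond to a critical temperature lowered by the fraction $y/(NU)$. In \cite{CPV} fluctuations of the critical temperature were suggested as an interpretation of the fluctuations of the block size. The mode found here is a separate effect, which the sum over blocks does not contain.

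Some questions are not settled here. We have centred $\ln Z$ at its mean, and we have not computed the logarithmic term in the mean itself. We have verified (H) only in the two regions of Proposition~\ref{holds}, although we expect it at all temperatures between the critical and the Gardner temperatures. Finally, Lemma~\ref{two} uses the convexity of $\xi$, and an extension to odd $p$ would require a substitute for it.

\begin{thebibliography}{99}
\bibitem{AW} R. Adamczak and P. Wolff, Probab. Theory Relat. Fields {\bf 162} (2015) 531.
\bibitem{AC} A. Auffinger and W.-K. Chen, Commun. Math. Phys. {\bf 335} (2015) 1429.
\bibitem{BKL} A. Bovier, I. Kurkova and M. L\"owe, Ann. Probab. {\bf 30} (2002) 605.
\bibitem{BS} A. Bovier and A. Schertzer, {\it Fluctuations of the free energy in $p$-spin SK models on two scales}, arXiv:2205.15080.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. {\bf 22} (1976) 366.
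\bibitem{CPV} M. Campellone, G. Parisi and M. A. Virasoro, {\it Replica method and finite volume corrections}, arXiv:0911.1313.
\bibitem{CGKLM} H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, {\it One-sided large deviations for the ground-state energy of spin glasses}, arXiv:2603.06368.
\bibitem{De} B. Derrida, Phys. Rev. B {\bf 24} (1981) 2613.
\bibitem{DM} B. Derrida and P. Mottishaw, {\it Finite size corrections in the random energy model and the replica approach}, arXiv:1410.1432.
\bibitem{Eh} A. Ehrhard, Math. Scand. {\bf 53} (1983) 281.
\bibitem{Ga} E. Gardner, Nucl. Phys. B {\bf 257} (1985) 747.
\bibitem{GG} S. Ghirlanda and F. Guerra, J. Phys. A {\bf 31} (1998) 9149.
\bibitem{Gu} F. Guerra, Commun. Math. Phys. {\bf 233} (2003) 1.
\bibitem{Ha} G. Harg\'e, Probab. Theory Relat. Fields {\bf 130} (2004) 415.
\bibitem{HS} B. Huang and M. Sellke, {\it A constructive proof of the spherical Parisi formula}, arXiv:2311.15495.
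\bibitem{JT} A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields {\bf 167} (2017) 615.
\bibitem{PV} G. Paouris and P. Valettas, Ann. Probab. {\bf 46} (2018) 1441.
\bibitem{Pr} A. Pr\'ekopa, Acta Sci. Math. (Szeged) {\bf 34} (1973) 335.
\bibitem{Su} E. Subag, Invent. Math. {\bf 210} (2017) 135.
\bibitem{SZ} E. Subag and O. Zeitouni, Probab. Theory Relat. Fields {\bf 168} (2017) 773.
\bibitem{Ta00} M. Talagrand, Probab. Theory Relat. Fields {\bf 117} (2000) 303.
\bibitem{Ta06} M. Talagrand, Ann. of Math. {\bf 163} (2006) 221.
\bibitem{Ta07} M. Talagrand, J. Stat. Phys. {\bf 126} (2007) 837.
\bibitem{Zh} Y. Zhou, {\it On the Gardner transition in the Ising pure $p$-spin glass}, arXiv:2408.14630; part II, arXiv:2608.06523.
\end{thebibliography}

\end{document}
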